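# Nonparametric Drift Estimation for Scalar Diffusions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

### Abstract

Bandi and Phillips estimate the drift of a discretely sampled scalar diffusion by smoothing its increments twice. They obtain a normal limit after normalization by local time. We give a short proof of this theorem for continuously differentiable coefficients and nonrandom bandwidths satisfying their rate conditions. The explicit bias formula also requires a second derivative of the drift at the estimation point. The statement needs one correction: an example shows that it can fail for the Gaussian kernel. We prove it for every kernel they admit when the outer average is confined to a fixed neighborhood of the estimation point. For the untrimmed estimator we prove it under a tail condition that holds automatically for compactly supported kernels.

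KEYWORDS: Diffusion, Drift, Kernel estimation, Local time, Mixed normality, Null recurrence.

JEL CLASSIFICATION: C14, C22

## 1. INTRODUCTION

Interest rates and other economic series are often modeled as diffusions, and it is seldom clear whether they are stationary. Inference on the drift should therefore not depend on the existence of a stationary law. Bandi and Phillips (2001, 2003), henceforth BP, proposed to measure the information about the drift at a point by the local time accumulated there. Their central result, Theorem 3, states that a twice-smoothed estimator is asymptotically normal under this random normalization. Our numbering and comments refer to the 2001 discussion paper.

The theorem involves two difficulties. The smoothing weights depend on the whole sample, so the estimation noise is not a martingale. In addition, for a null recurrent process the normalization remains random in the limit, and one must show that it is asymptotically independent of the noise.

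The closest earlier proof is that of BP, which combines the ratio limit theorem, a Brownian time change and a long term-by-term expansion. Later work on kernel estimators includes Aït-Sahalia and Park (2016). Loukianova and Loukianov (2008) and Löcherbach and Loukianova (2008) obtain rates of convergence from a continuous record, using deterministic equivalents of additive functionals in the sense of Chen (1999). Weak limit theorems for null recurrent processes commonly use regeneration and regular variation, as in Höpfner and Löcherbach (2003) and, for single-smoothing estimators on manifolds, McErlean and Wu (2026).

Our aim is a proof that needs no ratio limit theorem, time change, regeneration scheme or regular variation. Let $v$ be the expected local time and $\varepsilon$ the inner bandwidth. There are three ideas.

1. Local averages over the sample equal their nonrandom speed-measure counterparts up to $O_p(v^{-1/2})$. This is negligible against the estimation error $(\varepsilon v)^{-1/2}$, so the bias reduces to one Taylor expansion.
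2. The first-stage noise is equicontinuous in space. The random weights can thus be replaced by their limit, leaving a single martingale.
3. Moving the starting point from $y$ to $y'$ changes the expectation of a monotone 1-Lipschitz function of local time by at most the scale distance from $y$ to $y'$. This inequality yields both the order of the local time and its asymptotic independence from the martingale.

Several ingredients are borrowed. Lemma 2(i) is a quantitative relative of the uniform estimates of Loukianova and Loukianov (2008), and the moment bounds use the classical Kac–Khas'minskii argument. The noise process is a marked empirical process as in Koul and Stute (1999). Testing an exponential martingale against bounded martingales is the method of Jacod (1997), and independence results of the same kind appear in Kasahara (1984). Inequality (4.3) is a form of the lemma of Stone (1977). To our knowledge, the use of the third idea to obtain mixed normality is new.

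BP's statement is false without some control of observations far from the estimation point. We give a counterexample and add a tail condition, which is vacuous for compactly supported kernels and unnecessary for a trimmed estimator. We do not treat BP's almost sure consistency statements or their estimator of the diffusion function.

Section 2 describes the model, Section 3 the local time estimates, and Section 4 the estimator. The results are in Section 5, and Section 6 concludes. Proofs and notation are in Appendices A and B.

## 2. THE MODEL AND ASSUMPTIONS

On an open interval $\mathfrak D$, consider

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,$$

where $X_0$ is independent of the Brownian motion $B$. We estimate $\mu(x)$ at a fixed $x\in\mathfrak D$.

**Assumption 1:** *The functions $\mu$ and $\sigma$ are continuously differentiable, $\sigma^2>0$ on $\mathfrak D$, and the solution does not explode.*

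Recurrence need not be assumed separately, since the bandwidth conditions will force the local time to diverge.

Let $S$ be a scale function, so that $S'>0$ and $S''/S'=-2\mu/\sigma^2$. The speed density $s=2/(S'\sigma^2)$ is continuously differentiable, and $Y=S(X)$ is a local martingale. We write $P_y$ and $E_y$ when $X_0=y$.

The data are $x_j=X_{j\Delta}$ for $1\le j\le n$, with $T=n\Delta$. Put

$$\pi(f)=\Delta\sum_{j=1}^n f(x_j),\qquad \pi(I)=\pi(\mathbf 1_I).$$

## 3. PRELIMINARIES ON LOCAL TIME

The chronological local time $\overline L_X(t,a)$ is the jointly continuous occupation density of $X$ with respect to Lebesgue measure. Set $\ell_t^a=\overline L_X(t,a)/s(a)$. Tanaka's formula for $Y$ reads

$$\ell^a_t=(Y_t-S(a))^+-(Y_0-S(a))^+-\int_0^t\mathbf 1\{X_r>a\}\,dY_r, \tag{3.1}$$

and there is an analogous formula with negative parts (Revuz and Yor (1999, Section VI.1)). Abbreviate

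$$\ell_t=\ell_t^x,\qquad \overline L=\overline L_X(T,x),\qquad v=E_x\ell_T,\qquad \Lambda=\ell_T/v.$$

Besides Itô calculus, the strong Markov property and the Burkholder–Davis–Gundy (BDG) inequality, we use two textbook facts.

*Kolmogorov's criterion* (Revuz and Yor (1999, Theorem I.2.1)). Suppose a continuous process on a compact interval satisfies $E|V(z)-V(z')|^4\le c|z-z'|^2$. Then its Hölder seminorm of order $1/5$ has fourth moment at most $Cc$, where $C$ depends only on the length of the interval.

*Symmetry* (Itô and McKean (1965, Section 4.11)). With respect to $s(a)\,da$, the process $X$ has a jointly continuous transition density satisfying $p_t(y,a)=p_t(a,y)$.

**Lemma 1: (Dependence on the Starting Point)** *We have $E_y\ell_T\le v<\infty$ for all $y$. If $g$ is nondecreasing and 1-Lipschitz, then for all $t,y,y'$,*

$$|E_yg(\ell_t)-E_{y'}g(\ell_t)|\le|S(y)-S(y')|. \tag{3.2}$$

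*Moreover, for $c>0$,*

$$v\,P_y(\ell_T\le c)\le c+|S(y)-S(x)|. \tag{3.3}$$

**Lemma 2: (Occupation Bounds)** *Let $v\ge1$, and let $J'\subset\mathfrak D$ be a compact interval containing $x$ and $y$. The following hold under $P_y$, uniformly in $n$ and $T$.*

*(i) $\sup_{a\in J'}E_y\ell_T^a\le Cv$ and $\sup_{a\in J'}|\ell^a_T-\ell_T|=O_p(\sqrt v)$.*

*(ii) If $f\ge0$ vanishes off $J'$, then $E_y\pi(f)\le Cv\|f\|_1$. For intervals $I\subset J'$ and integers $q\ge1$,*

$$E_y\pi(I)^q\le C_q(v|I|+\Delta)^q.$$

## 4. THE ESTIMATOR

Given bandwidths $\varepsilon$ and $h$, define

$$\widetilde\mu(y)=\frac{\sum_{j=1}^{n-1}\mathbf 1\{|x_j-y|\le\varepsilon\}(x_{j+1}-x_j)}{\Delta\sum_{j=1}^{n}\mathbf 1\{|x_j-y|\le\varepsilon\}}, \tag{4.1}$$

$$\widehat\mu(x)=\frac{\sum_{i=1}^nK((x_i-x)/h)\,\widetilde\mu(x_i)}{\sum_{i=1}^nK((x_i-x)/h)}, \tag{4.2}$$

with $0/0=0$. BP introduce the first stage through stopping times. Formula (4.1) is the version on the sampling grid that their proofs use.

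**Assumption 2:** *$K$ is a symmetric, continuously differentiable probability density with $\int|K'|<\infty$ and $K_1=\int a^2K(a)\,da<\infty$.*

This is BP's class of kernels. Fix $J=[x-\delta,x+\delta]\subset\mathfrak D$ with $\delta>0$. The *trimmed estimator* $\widehat\mu_J(x)$ is (4.2) with both sums restricted to $x_i\in J$. The next condition serves only to pass from $\widehat\mu_J$ to $\widehat\mu$.

**Assumption 3:** *With $\overline K_h=h^{-1}\sup_{|a|>\delta/h}K(a)$,*

$$\overline K_h\Big(T+\sum_{j<n}|x_{j+1}-x_j|\Big)=o_p\big(\sqrt{\overline L/\varepsilon}\,\big).$$

**Remark 1:** For compactly supported $K$, the left side is eventually zero. For Gaussian $K$, it tends to zero if $h^2\log n\to0$ and $\max_j|x_j|=O_p(n^q)$ for some $q$. This growth bound holds for Brownian motion and for stationary processes with a finite mean. For kernels with polynomial tails the assumption is more restrictive, and we do not claim that it is the weakest possible.

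We shall need the pathwise inequality

$$\Delta\sum_{i=1}^n|\widetilde\mu(x_i)|\le2\sum_{j<n}|x_{j+1}-x_j|. \tag{4.3}$$

To see it, let $n_i$ count the observations within $\varepsilon$ of $x_i$. The observations in $[x_j-\varepsilon,x_j]$ are within $\varepsilon$ of one another, so their values of $1/n_i$ sum to at most one. The same holds in $[x_j,x_j+\varepsilon]$. Each increment therefore receives total weight at most two.

## 5. MAIN RESULTS

### 5.1. *Preparatory Results*

Let $n,T\to\infty$ and $\Delta,h,\varepsilon\to0$ along nonrandom sequences. Assume that, for some $\alpha\in(0,\frac12)$,

$$h/\varepsilon\to\phi\in[0,\infty),\qquad \varepsilon\overline L\to_p\infty,\qquad \overline L\Delta^\alpha/h=O_p(1). \tag{5.1}$$

Lemma 1 gives $\Lambda=O_p(1)$, so (5.1) implies $\varepsilon v\to\infty$. Then (3.3), averaged over $X_0$, gives $1/\Lambda=O_p(1)$. Consequently

$$\varepsilon v\to\infty,\qquad v\Delta^\alpha=O(h). \tag{5.2}$$

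These conditions do not involve the initial law. We may therefore work under $P_{x_0}$ for a fixed $x_0$, where again $\Lambda+1/\Lambda=O_p(1)$. Fix $\gamma\in(\alpha,\frac12)$ and put $\kappa=\Delta^\gamma$. By (5.2), eventually $v\kappa\le h$ and $v^2\Delta\le1$.

Choose compact intervals $J_1,J_2\subset\mathfrak D$ with $J\cup\{x_0\}$ interior to $J_1$ and $J_1$ interior to $J_2$. Let $\Phi$ be smooth and nondecreasing, equal to the identity on $J_2$, with $\Phi'$ compactly supported in $\mathfrak D$. Define

$$N_t=\int_0^t(\sigma\Phi')(X_r)\,dB_r,\qquad \xi_j=N_{(j+1)\Delta}-N_{j\Delta}.$$

Then $d\langle N\rangle_t\le C\,dt$, and $\Phi(X)-N$ has bounded time derivative. The next three lemmas hold in this setting under Assumption 1.

**Lemma 3: (Discrete Sampling)** *(i) With probability tending to one, for every $j<n$ with $x_j\in J_1$, we have $|\xi_j|\le\kappa$ and*

$$x_{j+1}-x_j=\mu(x_j)\Delta+\xi_j+O(\kappa\Delta),$$

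$$\langle N\rangle_{(j+1)\Delta}-\langle N\rangle_{j\Delta}=\sigma^2(x_j)\Delta+O(\kappa\Delta).$$

*(ii) Simultaneously for all $f$ of bounded variation that vanish off $J_1$,*

$$\pi(f)=\ell_T\int fs+O_p\big(\sqrt v\,\|f\|_1+h\,\mathrm{TV}(f)\big).$$

**Lemma 4: (Equicontinuity of the Noise)** *For $z\in\mathbb R$, let*

$$V(z)=(\varepsilon v)^{-1/2}\sum_{j=1}^{n-1}\mathbf 1\{x_j\in J_1,\ |x_j-x-\varepsilon z|\le\varepsilon\}\,\xi_j.$$

*There are processes $V^*$ with $\sup|V-V^*|\to_p0$, and variables $R=O_p(1)$, such that*

$$|V^*(z)|+\frac{|V^*(z)-V^*(z')|}{|z-z'|^{1/5}}\le R(1+|z|)^{1/2}\quad\text{whenever }0<|z-z'|\le1. \tag{5.3}$$

**Lemma 5: (Mixed Normality)** *Let $M=\sum_{j=1}^{n-1}H_j\xi_j$, where $H_j$ is bounded, $\mathcal F_{j\Delta}$-measurable and zero unless $x_j\in J_1$. Let $M_t$ be the corresponding stochastic integral with respect to $N$. Suppose that, for a constant $c>0$,*

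$$E\,\Delta\sum_j|H_j|=o(v),\qquad \langle M\rangle_T-c\Lambda\to_p0.$$

*Then $M/\sqrt\Lambda\Rightarrow\mathbf N(0,c)$.*

### 5.2. *The Limit Theory for the Drift*

Let $\zeta$ have density $K$, and define

$$\psi(a)=P(|a-\phi\zeta|\le1),\qquad \theta_\phi=\tfrac12\int\psi^2.$$

This is BP's constant $\theta_\phi$, and $\theta_0=1$.

**Theorem 1: (Limit Distribution of the Drift Estimator)** *Under Assumptions 1 and 2 and (5.1), there are nonrandom $\beta_n=O(\varepsilon)$ such that*

$$\sqrt{\varepsilon\overline L}\,\big(\widehat\mu_J(x)-\mu(x)-\beta_n\big)\Rightarrow\mathbf N\big(0,\tfrac12\theta_\phi\sigma^2(x)\big). \tag{5.4}$$

*If $\mu''(x)$ exists, then $\beta_n=\Gamma+o(\varepsilon^2)$, where*

$$\Gamma=\varepsilon^2\big(K_1\phi^2+\tfrac13\big)\Big[\mu'(x)\frac{s'(x)}{s(x)}+\frac12\mu''(x)\Big].$$

*In that case $\beta_n$ may be replaced by $\Gamma$ if $\varepsilon^5\overline L=O_p(1)$, and by zero if $\varepsilon^5\overline L\to_p0$.*

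*All these statements also hold for $\widehat\mu(x)$ under Assumption 3, and in particular whenever $K$ has compact support.*

**Remark 2:** The theorem implies consistency in probability. Its proof also shows that $\overline L$ in (5.4) may be replaced by the observable quantity $(\Delta/h)\sum_{x_i\in J}K((x_i-x)/h)$.

### 5.3. *Relation to Bandi and Phillips (2001)*

The cases $\phi=0$ and $\phi>0$ give all four conclusions, (5.1)–(5.4), of BP's Theorem 3, with the same constants. BP impose their rate conditions almost surely and at every level. We need them only in probability and at $x$. The existence of $\mu''(x)$ is implicit in their bias formula. Assumption 3 is the only other addition, and it cannot be omitted.

**Proposition 1: (Failure without a Tail Condition)** *On $(-1,1)$, let*

$$dX_t=-X_t(1-X_t^2)^2\,dt+(1-X_t^2)^{3/2}\,dB_t,\qquad X_0=x=\tfrac12,$$

*and let $K$ be Gaussian. There are sequences satisfying all the conditions of BP's Theorem 3 along which $\widehat\mu(x)\to_p0$, although $\mu(x)=-9/32$.*

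## 6. CONCLUSION

Once remote observations are trimmed or controlled by Assumption 3, the limit theory for the twice-smoothed drift estimator follows from Tanaka's formula, moment bounds and one exponential martingale. Positive and null recurrent processes require no separate treatment, because their long-run behavior enters only through $v$ and inequality (3.2).

## APPENDIX A: PROOFS

**Proof of Lemma 1:** The local time $\ell$ increases only when $X=x$. Restarting when it passes $c,2c,\dots$ gives $P_x(\ell_T>jc)\le P_x(\ell_T>c)^j$. Choosing $c$ large shows that $v<\infty$. Restarting at the first visit to $x$ gives $E_y\ell_T\le v$.

Let $\tau$ be the hitting time of $y'$. If $y<y'$, stop (3.1), with $a=x$, at $t\wedge\tau$. The stochastic integral then has a bounded integrand with respect to $B$, and $Y\le S(y')$. Hence

$$E_y\ell_{t\wedge\tau}\le(S(y')-S(x))^+-(S(y)-S(x))^+\le|S(y)-S(y')|.$$

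If $y>y'$, negative parts give the same final bound. Given the past at $t\wedge\tau$, the increment $\ell_t-\ell_{t\wedge\tau}$ is stochastically no larger than $\ell_t$ under $P_{y'}$. Therefore

$$E_yg(\ell_t)\le E_y\ell_{t\wedge\tau}+E_{y'}g(\ell_t).$$

Interchanging $y$ and $y'$ proves (3.2).

Finally, apply (3.2) to the identity function and restart when $\ell$ passes $c$:

$$v-|S(y)-S(x)|\le E_y\ell_T\le c+vP_y(\ell_T>c).$$

This is (3.3). ∎

**Proof of Lemma 2:** For $a<b$ in $J'$, (3.1) gives

$$\Big|\ell^a_T-\ell^b_T+\int_0^T\mathbf 1\{a<X_t\le b\}\,dY_t\Big|\le S(b)-S(a). \tag{A.1}$$

The stochastic integral has mean zero. Taking one of the levels to be $x$ gives $E_y\ell_T^a\le v+C\le Cv$.

Thus the time $A_I$ spent in an interval $I\subset J'$ up to $T$ satisfies $E_yA_I\le Cv|I|$ for every $y\in J'$. By the Markov property, $E_yA_I^2\le2(Cv|I|)^2$. Now (A.1) and BDG give

$$E_y|\ell_T^a-\ell_T^b|^4\le Cv^2|a-b|^2,$$

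and Kolmogorov's criterion proves (i).

For (ii), shrink $I$ to $y$ in the bound on $E_yA_I$. Fatou's lemma gives $\int_0^Tp_t(y,y)\,dt\le Cv$. By symmetry, $p_t(y,a)$ is the inner product of $p_{t/2}(y,\cdot)$ and $p_{t/2}(a,\cdot)$ in $L^2(s)$. It follows that $2p_t(y,a)\le p_t(y,y)+p_t(a,a)$. Also, $p_t(y,y)$ is nonincreasing in $t$, because the semigroup contracts $L^2(s)$. Hence, for $y,a\in J'$,

$$\Delta\sum_{j=1}^np_{j\Delta}(y,a)\le\tfrac12\int_0^T\big(p_t(y,y)+p_t(a,a)\big)\,dt\le Cv.$$

This proves the bound on $E_y\pi(f)$.

For the moments, bound $\pi(I)^q$ by $q!$ times the sum over ordered indices $j_1\le\dots\le j_q$. Apply the Markov property from the last index backward. Each summation contributes at most $Cv|I|+\Delta$, where the term $\Delta$ accounts for a repeated index. ∎

**Proof of Lemma 3:** Lemma 2(i) gives $E\langle N\rangle_T\le Cv$. By BDG, for $q\ge2$,

$$E\sum_{j=0}^{n-1}\sup_{0\le r\le\Delta}|N_{j\Delta+r}-N_{j\Delta}|^q\le C_q\Delta^{q/2-1}v.$$

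For large $q$ the right side is $o(\kappa^q)$. So, with probability tending to one, $N$ and $\Phi(X)$ oscillate by at most $\kappa$ on every sampling interval. On this event, if $X$ meets $J_1$ during a sampling interval, it stays in $J_2$ throughout that interval, and there $\Phi(X)=X$. Part (i) follows because $\mu$ and $\sigma^2$ are Lipschitz on $J_2$.

Let $F(a)$ be the variation of $f$ on $(-\infty,a]$. On the same event, for $(j-1)\Delta<t\le j\Delta$,

$$|f(x_j)-f(X_t)|\le F(X_t+\kappa)-F(X_t-\kappa).$$

The function $F(a+\kappa)-F(a-\kappa)$ vanishes off $J_2$ and has integral $2\kappa\,\mathrm{TV}(f)$. The occupation formula therefore gives

$$\Big|\pi(f)-\int f(a)\ell_T^as(a)\,da\Big|\le2\kappa\,\mathrm{TV}(f)\sup_{a\in J_2}\overline L_X(T,a).$$

By Lemma 2(i), the supremum is $O_p(v)$, and replacing $\ell_T^a$ by $\ell_T$ costs $O_p(\sqrt v\,\|f\|_1)$. Since $v\kappa\le h$, part (ii) follows. ∎

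**Proof of Lemma 4:** Put $\eta=\Delta/(\varepsilon v)$. The windows defining $V(z)$ and $V(z')$ differ on at most two intervals, each of length at most $\varepsilon|z-z'|$. BDG and Lemma 2(ii) give

$$EV(z)^4\le C,\qquad E|V(z)-V(z')|^4\le C(|z-z'|+\eta)^2.$$

Let $V^*$ be the linear interpolation of $V$ on $\eta\mathbb Z$. It satisfies the same bounds with $\eta$ deleted.

For an integer $i$, let $Q_i$ be the sum of the supremum norm and the $1/5$-Hölder seminorm of $V^*$ on $[i-2,i+2]$. Kolmogorov's criterion gives $EQ_i^4\le C$. Thus (5.3) holds with

$$R^4=C\sum_{i\in\mathbb Z}(1+|i|)^{-2}Q_i^4=O_p(1).$$

To bound $V-V^*$, cover $J_1$ by $O(v/\Delta)$ cells of length $\Delta/v$. By Lemma 2(ii), the number of observations in a cell has bounded moments of every order. The largest such count is therefore $O_p((v/\Delta)^{1/q})$ for every $q$. Moving $z$ by at most $\eta$ affects a bounded number of cells. By Lemma 3(i),

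$$\sup|V-V^*|=O_p\big(\kappa(v/\Delta)^{1/q}\big),$$

which tends to zero for large $q$. ∎

**Proof of Lemma 5:** Fix $w\in\mathbb R$ and a continuously differentiable $g$ with compact support in $(0,b)$. Let $\rho$ be the time at which $\langle M\rangle$ reaches $cb+1$, and set

$$Z_t=\exp\big(\mathrm iwM_{t\wedge\rho}+\tfrac12w^2\langle M\rangle_{t\wedge\rho}\big).$$

This is a bounded martingale. Its increment $z_j=Z_{(j+1)\Delta}-Z_{j\Delta}$ satisfies $E[|z_j|^2\mid\mathcal F_{j\Delta}]\le CH_j^2\Delta$.

Define $G_j(l,y)=E_y\,g\big((l+\ell_{T-(j+1)\Delta})/v\big)$. By the Markov property,

$$E[g(\Lambda)\mid\mathcal F_{(j+1)\Delta}]=G_j(\ell_{(j+1)\Delta},x_{j+1}).$$

The function $G_j$ is bounded. Since $g$ is a difference of nondecreasing Lipschitz functions, (3.2) gives

$$|G_j(l,y)-G_j(l',y')|\le\frac Cv\big(|l-l'|+|S(y)-S(y')|\big).$$

Put $D_j=G_j(\ell_{(j+1)\Delta},x_{j+1})-G_j(\ell_{j\Delta},x_j)$, and suppose $x_j\in J_1$. Leaving $J_2$ during the next sampling interval requires $N$ to move by a fixed amount. By BDG this has conditional probability at most $C\Delta^2$. If there is no exit, (3.1) bounds the increments of $\ell$ and $Y$ by stochastic integrals with bounded integrands. Hence

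$$E[D_j^2\mid\mathcal F_{j\Delta}]\le C(\Delta/v^2+\Delta^2)\le C\Delta/v^2.$$

Since $z_j$ is orthogonal to $\mathcal F_{j\Delta}$, the conditional Cauchy–Schwarz inequality yields

$$\big|E[(Z_T-1)g(\Lambda)]\big|=\Big|\sum_jE[z_jD_j]\Big|\le\frac Cv\,E\,\Delta\sum_j|H_j|\to0. \tag{A.2}$$

The brackets $\langle M\rangle_T$ are tight, and hence so are the pairs $(M,\Lambda)$. Let $(M_*,\Lambda_*)$ be a subsequential weak limit. Then $\Lambda_*>0$ almost surely. The event $\{g(\Lambda)\ne0,\ \rho\le T\}$ has vanishing probability, so (A.2) and bounded convergence give

$$E\big[e^{\mathrm iwM_*+cw^2\Lambda_*/2}g(\Lambda_*)\big]=Eg(\Lambda_*).$$

As $g$ is arbitrary, $E[e^{\mathrm iwM_*}\mid\Lambda_*]=e^{-cw^2\Lambda_*/2}$. Thus $M_*/\sqrt{\Lambda_*}$ is $\mathbf N(0,c)$ for every subsequential limit. ∎

**Proof of Theorem 1:**

*Step 1: Local averages.* The two smoothing stages use the weights

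$$k_y=\frac{\mathbf 1_{[y-\varepsilon,y+\varepsilon]}}{2\varepsilon}\quad(y\in J),\qquad k=\frac1hK\Big(\frac{\cdot-x}{h}\Big)\mathbf 1_J.$$

Each such weight $f$ has $\|f\|_1\le1$, $\mathrm{TV}(f)\le C/h$ and $\int fs\ge1/C$. By Lemma 3(ii),

$$\pi(fg)/\ell_T=\int fgs+O_p(v^{-1/2}), \tag{A.3}$$

uniformly over these $f$ and over $g$ whose supremum and variation on the support of $f$ are bounded by a fixed constant. In particular, $\pi(k)/\overline L\to_p1$.

Let $m(y)=\int k_y\mu s\big/\int k_ys$. This function is bounded and Lipschitz on $J$, uniformly in $\varepsilon$. Lemma 3(i) and (A.3) give, uniformly in $y=x+\varepsilon z\in J$,

$$\widetilde\mu(y)=m(y)+\frac{\sqrt{\varepsilon v}\,V(z)}{2\varepsilon\,\pi(k_y)}+O_p(v^{-1/2}).$$

The remainder absorbs the term $O(\kappa)$ and the omitted summand $j=n$, which contributes $O_p(\Delta/(\varepsilon v))$.

Let $\nu$ put mass $\Delta k(x_i)/\pi(k)$ at $(x_i-x)/\varepsilon$ for each $i$. Define

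$$\lambda(dz)=\frac{\overline L}{\pi(k_{x+\varepsilon z})}\,\nu(dz),\qquad \beta_n=\frac{\int kms}{\int ks}-\mu(x).$$

Average the expansion of $\widetilde\mu$ against $\nu$, and apply (A.3) with $f=k$ and $g=m$. The result is

$$\sqrt{\varepsilon\overline L}\,\big(\widehat\mu_J(x)-\mu(x)-\beta_n\big)=\frac{\int V\,d\lambda}{2\sqrt{s(x)\Lambda}}+O_p(\sqrt\varepsilon). \tag{A.4}$$

*Step 2: Replacing the random weights.* Let $\nu_\phi$ be the law of $\phi\zeta$. By (A.3), $d\lambda/d\nu$ is uniformly $O_p(1)$ and tends to one uniformly on bounded sets. Taking $g=\varphi((\cdot-x)/\varepsilon)$ in (A.3) then shows that

$$\int\varphi\,d\lambda\to_p\int\varphi\,d\nu_\phi\qquad\text{for every }\varphi\in C_c^1(\mathbb R).$$

Next apply Lemma 3(ii) to $f=k\,|\cdot-x|$, for which $\|f\|_1\le Ch$ and $\mathrm{TV}(f)\le C/h$. It gives $\pi(f)=O_p(vh+1)$. Since $h=O(\varepsilon)$ and $\varepsilon v\to\infty$, we obtain $\int(1+|z|)\,d\lambda=O_p(1)$.

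For fixed $R$, the Arzelà–Ascoli theorem covers the functions satisfying (5.3) by finitely many arbitrarily small balls in the norm $\sup_z|\varphi(z)|/(1+|z|)$. The centers can be taken in $C_c^1$. Lemma 4 therefore implies $\int V\,d(\lambda-\nu_\phi)\to_p0$. Moreover,

$$\int V\,d\nu_\phi=\sum_{j=1}^{n-1}H_j\xi_j=:M,\qquad H_j=\frac{\mathbf 1_{J_1}(x_j)}{\sqrt{\varepsilon v}}\,\psi\Big(\frac{x_j-x}{\varepsilon}\Big).$$

*Step 3: The normal limit.* As a mixture of indicators of intervals of length two, $\psi$ satisfies $0\le\psi\le1$, $\int\psi=2$ and $\mathrm{TV}(\psi)\le2$. Lemma 2(ii) gives $E\,\Delta\sum_j|H_j|\le C\sqrt{\varepsilon v}=o(v)$.

Apply Lemma 3 with $f=\mathbf 1_{J_1}\sigma^2\psi^2((\cdot-x)/\varepsilon)$, for which $\|f\|_1\le C\varepsilon$ and $\mathrm{TV}(f)\le C$. Together with dominated convergence, it gives

$$\langle M\rangle_T=\frac{\pi(f)}{\varepsilon v}+o_p(1)=2\theta_\phi\sigma^2(x)s(x)\Lambda+o_p(1).$$

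Lemma 5 and (A.4) prove (5.4) under $P_{x_0}$. Since $\beta_n$ does not depend on $x_0$, integration over $X_0$ proves it for every initial law.

*Step 4: The bias.* Let $U$ be uniform on $[-1,1]$ and independent of $\zeta$. Put $y=x+h\zeta$ and $A=y+\varepsilon U$. By the definition of $\beta_n$,

$$\beta_n=\frac{E\big[(\mu(A)-\mu(x))\,s(A)\,r(y)\,;\ y\in J\big]}{E[s(y)\,;\ y\in J]},\qquad r(y)=\frac{s(y)}{\int k_ys}.$$

The denominator tends to $s(x)$. Since $s$ is continuously differentiable and $k_y$ is symmetric about $y$, we have $r=1+o(\varepsilon)$ uniformly on $J$. Since $E|A-x|=O(\varepsilon)$, it follows that $\beta_n=O(\varepsilon)$, and that replacing $r$ by one costs $o(\varepsilon^2)$.

If $\mu''(x)$ exists, then

$$(\mu(a)-\mu(x))s(a)=(\mu's)(x)\,(a-x)+\big(\mu's'+\tfrac12\mu''s\big)(x)\,(a-x)^2+o\big((a-x)^2\big),$$

and the remainder is at most $C(a-x)^2$ on $J_1$. The linear term contributes zero by symmetry. Also $E(A-x)^2=K_1h^2+\varepsilon^2/3$, and $(A-x)^2\le C\varepsilon^2(1+\zeta^2)$. Dominated convergence gives $\beta_n=\Gamma+o(\varepsilon^2)$. The two replacements for $\beta_n$ follow at once.

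*Step 5: Remote observations.* By (4.3),

$$|\widehat\mu(x)-\widehat\mu_J(x)|\le\frac{\overline K_h}{\pi(k)}\Big(2\sum_{j<n}|x_{j+1}-x_j|+T|\widehat\mu_J(x)|\Big).$$

We have $\pi(k)/\overline L\to_p1$ and $\widehat\mu_J(x)=O_p(1)$. Assumption 3 therefore makes the right side $o_p((\varepsilon\overline L)^{-1/2})$. ∎

**Proof of Proposition 1:** Here $X=\tanh Y$ with $dY=dB/\cosh Y$. The process is nonexplosive and recurrent, so $v\to\infty$. Itô's formula gives $E\cosh(2Y_T)\le\cosh(2Y_0)+4T$. Hence $E(Y_T-Y_0)^2=O(\log^2T)$, and (3.1) gives $v=O(\log T)$.

Take $h=\varepsilon=v^{-1/4}$ and $n=\lceil Tv^4\rceil$. By Lemmas 1 and 2(i), locally uniformly in the level $a$,

$$\varepsilon\overline L_X(T,a)\to_p\infty,\qquad \varepsilon^5\overline L_X(T,a)\to_p0,\qquad \overline L_X(T,a)\Delta^{1/3}/h\to_p0.$$

Along a suitable subsequence these limits hold almost surely at every level, as BP require.

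Since $\tanh$ is 1-Lipschitz and $Y$ has orthogonal increments,

$$E\sum_{j<n}|x_{j+1}-x_j|\le\sqrt{n\,E(Y_T-Y_0)^2}=O(\sqrt T\log^3T).$$

All observations lie within distance two of $x$, so any two Gaussian weights have ratio at most $e^{2/h^2}=e^{2\sqrt v}=T^{o(1)}$. By (4.3),

$$|\widehat\mu(x)|\le e^{2/h^2}\,\frac2T\sum_{j<n}|x_{j+1}-x_j|=O_p(T^{-1/2+o(1)}).$$

Thus $\widehat\mu(x)\to_p0$. ∎

## APPENDIX B: NOTATION

| Symbol | Meaning |
|---|---|
| $\to_p$, $\Rightarrow$ | convergence in probability, weak convergence |
| $\mathcal F_t$ | filtration generated by $X_0$ and $B$ |
| $\langle M\rangle$ | quadratic variation |
| $\Vert f\Vert_1$, $\mathrm{TV}(f)$ | Lebesgue $L^1$ norm and total variation on $\mathbb R$ |
| $C$, $C_q$ | constants independent of $n$, $T$, $h$ and $\varepsilon$ |

## REFERENCES

AÏT-SAHALIA, Y. and J. Y. PARK (2016): "Bandwidth Selection and Asymptotic Properties of Local Nonparametric Estimators in Possibly Nonstationary Continuous-Time Models," *Journal of Econometrics*, 192, 119–138.

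BANDI, F. M. and P. C. B. PHILLIPS (2001): "Fully Nonparametric Estimation of Scalar Diffusion Models," Cowles Foundation Discussion Paper No. 1332.

BANDI, F. M. and P. C. B. PHILLIPS (2003): "Fully Nonparametric Estimation of Scalar Diffusion Models," *Econometrica*, 71, 241–283.

CHEN, X. (1999): "How Often Does a Harris Recurrent Markov Chain Recur?" *Annals of Probability*, 27, 1324–1346.

HÖPFNER, R. and E. LÖCHERBACH (2003): *Limit Theorems for Null Recurrent Markov Processes*. Memoirs of the American Mathematical Society, No. 768.

ITÔ, K. and H. P. McKEAN (1965): *Diffusion Processes and Their Sample Paths*. Springer.

JACOD, J. (1997): "On Continuous Conditional Gaussian Martingales and Stable Convergence in Law," *Séminaire de Probabilités XXXI*, 232–246.

KASAHARA, Y. (1984): "Limit Theorems for Lévy Processes and Poisson Point Processes and Their Applications to Brownian Excursions," *Journal of Mathematics of Kyoto University*, 24, 521–538.

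KOUL, H. L. and W. STUTE (1999): "Nonparametric Model Checks for Time Series," *Annals of Statistics*, 27, 204–236.

LÖCHERBACH, E. and D. LOUKIANOVA (2008): "On Nummelin Splitting for Continuous Time Harris Recurrent Markov Processes and Application to Kernel Estimation for Multi-Dimensional Diffusions," *Stochastic Processes and Their Applications*, 118, 1301–1321.

LOUKIANOVA, D. and O. LOUKIANOV (2008): "Uniform Deterministic Equivalent of Additive Functionals and Non-Parametric Drift Estimation for One-Dimensional Recurrent Diffusions," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 771–786.

McERLEAN, J. and H.-T. WU (2026): "Functional Estimation of Manifold-Valued Diffusion Processes," arXiv:2603.20945.

REVUZ, D. and M. YOR (1999): *Continuous Martingales and Brownian Motion*, Third Edition. Springer.

STONE, C. J. (1977): "Consistent Nonparametric Regression," *Annals of Statistics*, 5, 595–620.
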